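# THE ASYMMETRIC TRAVELLING SALESMAN PROBLEM WITH EUCLIDEAN ROUND TRIPS

Claude

*Autonomous unpublished manuscript*

Let $C$ be a non-negative distance matrix with the triangle inequality. If $C+C^T$ is the distance matrix of points in a $d$-dimensional normed space, then $C$ is equivalent to a matrix whose degree of asymmetry is bounded in terms of $d$ alone. For the Euclidean norm the best bound is $2^{\Theta(d)}$. An approximation scheme is obtained for these matrices and for all matrices whose entries lie between fixed multiples of the distances of given points. It is polynomial in the plane and quasi-polynomial for fixed $d\geqslant3$. If $C+C^T$ agrees with Euclidean distances in the plane only up to a factor $1+\delta$, there is no polynomial scheme unless P = NP.

**1. Introduction.** Let $c_{ij}\geqslant0$ be the distance from town $i$ to town $j$, where $i,j=1,\ldots,n$. Throughout, $c_{ii}=0$, the triangle inequality holds, and the *round trip distances*

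$$f_{ij}:=c_{ij}+c_{ji}$$

are positive for $i\neq j$. The lengths of a walk or a multiset of arcs $W$ with respect to $C$ and $F=(f_{ij})$ are denoted by $V(W)$ and $V_F(W)$. We seek a tour $T$ through all towns with small $V(T)$.

Matrices related by

$$c'_{ij}=c_{ij}-u_i+u_j \tag{1}$$

are called *equivalent*; they give the same length to every closed walk. The *degree of asymmetry* $\varrho(C)$ is the least $\varrho\geqslant1$ for which some equivalent matrix satisfies $c'_{ij}\leqslant\varrho c'_{ji}$ for all $i,j$.

Körner [10] proved that $\varrho(C)\leqslant n-1$. He also showed that a $\lambda$-approximate tour for $F$, taken in its better direction, is $\frac12(1+\varrho(C))\lambda$-approximate for $C$. This raises the question of how much the symmetric matrix $F$ says about the asymmetric problem. The natural test case is a Euclidean $F$, for which Arora [1] and Mitchell [13] achieve every $\lambda>1$ in polynomial time.

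Two things stand in the way. The bound for $\varrho(C)$ grows with $n$, and even for bounded $\varrho(C)$ the passage to $F$ loses a constant factor. The algorithms for general $C$ also lose a constant factor ([16], [18], [9]). I know of no published approximation scheme for the classes considered here.

Section 2 removes the first obstacle: if $F$ comes from a $d$-dimensional norm, then $n-1$ can be replaced by a function of $d$. Section 3 removes the second. Together they extend the theorem of Arora and Mitchell in the plane to every matrix with Euclidean round trips, with no assumption on its asymmetry. In higher fixed dimensions the running time obtained is quasi-polynomial. Section 4 shows that an arbitrarily small relative perturbation of the round trip distances makes the problem hard to approximate.

**2. A bound for the degree of asymmetry.** We have

$$\varrho(C)\leqslant\varrho\iff V_F(W)\leqslant(1+\varrho)V(W)\ \text{ for all closed walks } W. \tag{2}$$

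Indeed, the left side asks for a vector $u$ with $c'_{ij}\geqslant f_{ij}/(1+\varrho)$. Such a vector exists exactly when $C-F/(1+\varrho)$ has no negative cycle, and a shortest path computation then finds it. Thus $\varrho(C)$ is the cycle offset ratio of [5].

For a walk $W$ from $s$ to $t$, put $G(W):=V(W)+c_{ts}$, and let $D(W)$ be the largest $f_{ij}$ with $i,j$ on $W$. The *variation* of a function $\varphi$ along $W$ is the sum of $|\varphi(i)-\varphi(j)|$ over the arcs $(i,j)$ of $W$.

LEMMA 1. (a) $D(W)\leqslant G(W)\leqslant V(W)+D(W)$.

(b) *For every town $z$, the variation of $i\mapsto f_{zi}$ along $W$ is at most $4G(W)$.*

Proof. Close $W$ by the arc $(t,s)$. The closed walk has length $G(W)$ and contains a round trip between any two of its towns. Together with $c_{ts}\leqslant f_{ts}$ this gives (a).

On an arc $(i,j)$ the function $c_{z\,\cdot}$ rises by at most $c_{ij}$, and $c_{\cdot\,z}$ falls by at most $c_{ij}$. On a closed walk the total rise equals the total fall. Hence each of the two functions has variation at most $2G(W)$. ∎

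Let $\sigma\geqslant0$ be a weight on the arcs, extended additively to walks, and let $A>0$. A walk $R$ is called *wide* if $D(R)>A\sigma(R)$.

LEMMA 2. *Every walk $W$ has non-overlapping wide subwalks $R_1,\ldots,R_s$, $s\geqslant0$, with*

$$\sum_jG(R_j)\leqslant2G(W)+2A\sigma(W),\qquad V_F(W)\leqslant\sum_jV_F(R_j)+A\sigma(W).$$

Proof. Go along $W$. If a wide subwalk starts at the current position, select the longest one and continue from its end. Otherwise skip one arc. A skipped arc is not wide, which gives the second inequality.

If $R_j$ does not reach the end of $W$, its extension $R_j^+$ by the next arc is not wide. So $D(R_j)\leqslant A\sigma(R_j^+)$. Each arc of $W$ lies in at most two of the $R_j^+$. At most one $R_j$ reaches the end of $W$, and it has $D(R_j)\leqslant G(W)$. Since $\sum V(R_j)\leqslant G(W)$, Lemma 1(a) gives the first inequality. ∎

THEOREM 1. *Let $f_{ij}=\|p_i-p_j\|$ for points $p_i$ of a $d$-dimensional normed space.*

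(a) *If the norm is Euclidean, then $\varrho(C)<48^d$.*

(b) *For every norm, $\varrho(C)<289^{\,2\cdot17^d+1}$.*

(c) *For every $r<2^{\lfloor(d-1)/2\rfloor}$ there is a Euclidean example with $\varrho(C)>r$.*

Proof. (a) For a linear subspace $E$, let $\sigma_E(i,j)$ be the length of the orthogonal projection of $p_i-p_j$ onto $E$. We show by induction on the codimension $k$ of $E$ that

$$V_F(W)\leqslant48^k\big(G(W)+\sigma_E(W)\big)\quad\text{for every walk } W. \tag{3}$$

For $E=\{0\}$ and closed $W$, this and (2) prove (a).

For $k=0$ we have $V_F=\sigma_E$. Let $k>0$, and apply Lemma 2 with $\sigma=\sigma_E$ and $A=2$. Consider a selected walk $R$, and choose $a,b$ on it with $f_{ab}=D:=D(R)$. Write

$$w:=p_b-p_a=w'+w'',\qquad w'\in E,\quad w''\perp E.$$

Then $\|w'\|\leqslant\sigma_E(R)<D/2$, and hence $\|w''\|\geqslant\sqrt3D/2$.

The function $\langle p_i,w\rangle$ differs from $\frac12(f_{ai}^2-f_{bi}^2)$ by a constant. Since $f_{ai},f_{bi}\leqslant D$ on $R$, Lemma 1(b) bounds its variation along $R$ by $8DG(R)$. The variation of $\langle p_i,w'\rangle$ is at most $\frac12D\sigma_E(R)$. Therefore $\langle p_i,w''\rangle/\|w''\|$ has variation at most $10G(R)+\sigma_E(R)$.

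The space $E'=E+\mathbb Rw''$ has codimension $k-1$, and we have shown that

$$G(R)+\sigma_{E'}(R)\leqslant11G(R)+2\sigma_E(R).$$

Apply the induction hypothesis to each $R$ with its own $E'$. Lemma 2 yields

$$V_F(W)\leqslant48^{k-1}\big(22G(W)+46\sigma_E(W)\big)+2\sigma_E(W),$$

which implies (3).

(b) We form generations of pairs $(R,\sigma)$, beginning with $(W,0)$ in generation $0$. Given $(R,\sigma)$, apply Lemma 2 with $A=16$. For each selected $R'$, choose $a,b$ on it with $f_{ab}=D(R')$, and form the successor $(R',\sigma')$ with

$$\sigma'(i,j):=\sigma(i,j)+|f_{ai}-f_{aj}|+|f_{bi}-f_{bj}|.$$

By Lemmas 1 and 2,

$$\sum_{R'}\big(G(R')+\sigma'(R')\big)\leqslant9\sum_{R'}G(R')+\sigma(R)\leqslant289\big(G(R)+\sigma(R)\big),$$

and $V_F(R)\leqslant\sum V_F(R')+16\sigma(R)$. If no generation beyond the $k$-th exists, it follows that

$$V_F(W)\leqslant16(1+289+\ldots+289^k)\,G(W)\leqslant289^{k+1}G(W).$$

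It remains to show that a chain of successors $R_1\supseteq\ldots\supseteq R_k$ has $k\leqslant2\cdot17^d$. Fix a town $o$ on $R_k$. Of the two towns chosen on $R_i$, let $z_i$ be the one farther from $o$. Put

$$r_i:=f_{oz_i}\geqslant\tfrac12D(R_i)>0,\qquad v_i:=(p_{z_i}-p_o)/r_i.$$

For $i<j$, both $o$ and $z_j$ lie on $R_j$. Since $R_j$ is wide, the variation of $f_{z_i\,\cdot}$ along it is less than $D(R_j)/16$. Thus

$$f_{z_iz_j}>r_i-r_j/8.$$

If $\|v_i-v_j\|\leqslant\frac14$, we also have

$$f_{z_iz_j}\leqslant|r_i-r_j|+\tfrac14\min\{r_i,r_j\}.$$

These two inequalities are incompatible for $r_j\leqslant r_i$, and otherwise they give $r_j>\frac{14}9r_i$.

Three vectors $v_i,v_j,v_l$ with $i<j<l$ and mutual distances at most $\frac14$ would therefore give $r_l>2r_i\geqslant D(R_i)$, which is impossible. By the usual volume argument, the unit sphere is covered by $17^d$ balls of radius $\frac18$. Each contains at most two of the $v_i$, and (b) follows.

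(c) A curve has *increasing chords* if $\|q_2-q_3\|\leqslant\|q_1-q_4\|$ whenever $q_1,\ldots,q_4$ lie on it in this order, coincidences being allowed. For points $p_1,\ldots,p_n$ in order along such a curve, define

$$c_{ij}:=0\ \ (i\leqslant j),\qquad c_{ij}:=\|p_i-p_j\|\ \ (i>j). \tag{4}$$

For $i>j$, the inequality $c_{ij}\leqslant c_{ik}+c_{kj}$ is the triangle inequality of the norm if $k$ lies between $j$ and $i$, and the chord condition otherwise. The tour $(1,\ldots,n)$ has length $\|p_n-p_1\|$. Its reverse has the length of the inscribed polygon. So it suffices to find a long curve with increasing chords whose ends are close.

Let $m=\lfloor(d-1)/2\rfloor$ and $a_k^2=3\cdot4^{k-1}$. In $\mathbb R\times\mathbb C^m$ consider

$$\gamma(t):=\Big(t,\ \frac{a_1}{\omega_1}e^{\mathrm i\omega_1t},\ \ldots,\ \frac{a_m}{\omega_m}e^{\mathrm i\omega_mt}\Big),\qquad0\leqslant t\leqslant1.$$

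Its length is $2^m$, and for large $\omega_k$ the distance of its ends is arbitrarily close to $1$. The squared chord $\|\gamma(s+t)-\gamma(s)\|^2$ depends only on $t$ and has derivative $2t\,g_m(t)$, where

$$g_k(t):=1+\sum_{l=1}^ka_l^2\,\frac{\sin\omega_lt}{\omega_lt}.$$

Suppose that $g_{k-1}>0$ on $[0,1]$. Since $g_{k-1}(0)=4^{k-1}$, we have $g_{k-1}>a_k^2/4$ on some interval $[0,t_0]$. There $g_k>0$, because $(\sin x)/x\geqslant-\frac14$. On $[t_0,1]$ we have $g_k>0$ for all sufficiently large $\omega_k$. Choosing the frequencies successively, we obtain $g_m>0$, so the chords increase. ∎

Remark. Applied to (4), the theorem shows that the largest ratio of length to end-point distance for Euclidean curves with increasing chords is $2^{\Theta(d)}$. This problem goes back to [11]. The ratio is $2\pi/3$ in the plane [14], and the best general upper bound known to me is $d^{O(d)}$ [7]. The proofs of (a) and (b) are related to the rectifiability arguments for self-contracted curves in [15] and [12]. Those arguments use monotone distances, whereas here only Lemma 1(b) is available.

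**3. The approximation scheme.** In this section $\|\cdot\|$ is the maximum norm, and time is measured in arithmetic operations.

THEOREM 2. *Let $d\geqslant2$, $\kappa\geqslant1$ and $\varepsilon>0$ be fixed. Given $C$ and points $p_i\in\mathbb R^d$ with*

$$\|p_i-p_j\|\leqslant c_{ij}\leqslant\kappa\|p_i-p_j\|, \tag{5}$$

*a tour of length at most $(1+\varepsilon)V(T_{\rm opt})$ can be found deterministically in time $\exp O((\log n)^{d-1})$. For $d=2$ this is polynomial.*

Up to scaling, (5) holds for the least travel times of a vehicle whose speed depends on place and direction but stays between two positive constants, as in a moderate wind.

We use the shifted dissection of [1], with towns as portals as in [17]. The patching step of [1] is unavailable, because it reverses parts of the tour. A directed tour may cross a boundary very often in the same direction, and recording the net flow at every portal takes $n^{O(\log n)}$ states even in the plane. Lemma 3 shows that a bounded number of bits per portal suffices on average.

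*Cells.* Let $V^*$ be the optimal length. Fix $\eta\leqslant\varepsilon/(65d\kappa)$ such that $1/\eta\geqslant2$ is an integer. Scale the data so that the points have diameter $\Delta=n/\eta$, and translate them into $[0,\Delta]^d$. Then $V^*\geqslant\Delta$.

Keep one town in each occupied half-open cube of the unit grid. This does not increase the optimum. The other towns can be reinserted at a total cost of at most $2\kappa n\leqslant2\kappa\eta V^*$.

Let $M$ be a power of two with $\Delta<M\leqslant2\Delta$. Put $h:=\log_2(2M)$, and let $\mu$ be a power of two with $h/\eta\leqslant\mu<2h/\eta$. Thus $\mu=O(\log n)$.

For a *shift* $a\in\{0,\ldots,M-1\}$, divide $[-a,2M-a)^d$ dyadically down to unit cubes. The dyadic cubes that contain towns are the *cells*, and the largest is the *root*. The side of a cell $Q$ is $L_Q$, and $r(Q)$ is its town with the smallest number.

*Portals.* For each cell $Q$ we build a tree of subcells. Starting from $Q$, split a cell $B$ into its children whenever

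$$L_B>\max\{1,\ L_Q/\mu,\ \eta\operatorname{dist}(B,\mathbb R^d\setminus Q)\}. \tag{6}$$

The towns $r(B)$ of the leaves $B$ form the set $P(Q)$ of *portals*. For $i\in Q$, let $\pi_Q(i)$ be the portal of the leaf containing $i$. Then

$$\|p_i-p_{\pi_Q(i)}\|\leqslant L_Q/\mu+\eta\operatorname{dist}(p_i,\mathbb R^d\setminus Q). \tag{7}$$

The tree has depth at most $\log_2\mu$. A cell at depth $k\geqslant1$ lies in one of the first $2/\eta+2$ layers of cubes of its size along some facet of $Q$. So there are at most

$$m_k:=4d(1/\eta+1)\,2^{k(d-1)}$$

such cells, and $|P(Q)|=O(m)$, where $m:=\mu^{d-1}$.

If $Q'$ is a child of $Q$, then every $B\subseteq Q'$ that satisfies (6) for $Q$ also satisfies it for $Q'$. The leaves for $Q'$ therefore refine those for $Q$. By the choice of $r$,

$$P(Q)\cap Q'\subseteq P(Q'). \tag{8}$$

Let $U(Q)$ be the union of the sets $P(Q')$ over the children of $Q$.

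*Flows.* For a multiset $S$ of arcs, let $\partial S$ be the vector of outdegrees minus indegrees. For an integer vector $b$ with sum zero, put

$$\tau(b):=\min\{V(S):\ \partial S=b\}.$$

This is the value of a transportation problem, and $\tau(b+b')\leqslant\tau(b)+\tau(b')$.

LEMMA 3. *For every cell $Q$ one can list a set $\mathcal M(Q)$ of $n\,2^{O(m)}$ integer vectors with sum zero which has the following property. If $b$ is an integer vector with sum zero, supported on $P(Q)$, and $\sum|b_i|\leqslant N$ for an integer $1\leqslant N\leqslant n$, then some $b'\in\mathcal M(Q)$ satisfies*

$$\max\{\tau(b-b'),\ \tau(b'-b)\}\leqslant4\kappa NL_Q/\mu.$$

Proof. Let $B\neq Q$ range over the tree of $Q$. Denote its parent by $B^+$ and the sum of $b$ over $B$ by $b(B)$. With unit vectors $e_i$, telescoping gives

$$b=\sum_Bb(B)\,(e_{r(B)}-e_{r(B^+)}).$$

At depth $k$, put $j:=\log_2\mu-k$ and $q_k:=\lceil4^{-j}N/m_k\rceil$. Obtain $b'$ by rounding every coefficient at depth $k$ towards zero to a multiple of $q_k$.

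Each coefficient changes by at most $q_k-1\leqslant4^{-j}N/m_k$. Both arcs between $r(B)$ and $r(B^+)$ have length at most $2^{1-k}\kappa L_Q$. So the changes at depth $k$ cost at most $2^{1-j}\kappa NL_Q/\mu$ in either direction. Summation over $j\geqslant0$ gives the required bound.

After division by $q_k$, the rounded coefficients at depth $k$ are at most $m_k$ integers whose absolute values sum to at most $4^jm_k$. The number of possibilities is at most

$$2^{m_k}\binom{(4^j+1)m_k}{m_k}\leqslant2^{(2j+4)m_k}.$$

Since $m_k=O(2^{-j}m)$, these exponents sum to $O(m)$. List all possibilities for all $N\leqslant n$. ∎

For the root and for unit cells we use $\mathcal M(Q):=\{0\}$ instead.

Definition. A *plan* chooses a vector $b_Q\in\mathcal M(Q)$ for every cell, and a multiset $S_Q$ of fewer than $|U(Q)|$ arcs with ends in $U(Q)$ for every non-unit cell. The union of the $S_Q$ must connect all towns when directions are ignored. The *price* of the plan is

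$$\sum_{Q\text{ non-unit}}\Big[V(S_Q)+\tau\Big(b_Q-\sum_{Q'\text{ child of }Q}b_{Q'}-\partial S_Q\Big)\Big]. \tag{9}$$

The $S_Q$ and the optimal flows in (9) together form a connected multigraph. Its indegrees equal its outdegrees, because the vectors $b_Q$ cancel. Shortcutting an Euler circuit gives a tour of length at most the price.

LEMMA 4. *For some shift there is a plan of price at most $\big(1+(56d+16)\kappa\eta\big)V^*$.*

Proof. Take an optimal tour of the retained towns and a uniformly random shift. For an arc $e=(i,j)$ of the tour, put $l_e:=\|p_i-p_j\|+1$. Then $\sum l_e\leqslant V^*+n\leqslant2V^*$. For each of the $h$ sides $L\leqslant M$, the ends of $e$ lie in different cells of side $L$ with probability at most $\min\{1,dl_e/L\}$.

Let $Q_0\subset\ldots\subset Q_t$ be the cells containing $i$ but not $j$, and let $R_0\subset\ldots\subset R_t$ be those containing $j$ but not $i$. Replace $e$ by the walk

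$$i=\pi_{Q_0}(i),\ \ldots,\ \pi_{Q_t}(i),\ \pi_{R_t}(j),\ \ldots,\ \pi_{R_0}(j)=j.$$

Assign the arc between the portals for $Q_{k-1}$ and $Q_k$ to $Q_k$, and proceed likewise for the $R_k$. Assign the middle arc to the common parent of $Q_t$ and $R_t$. By (8), the multiset $A_Q$ of all arcs assigned to $Q$ has its ends in $U(Q)$.

By (5) and the triangle inequality, the replacement adds at most $2\kappa$ times the sum of the displacements (7) at the two ends. For a cell separating $i$ from $j$, the distance on the right of (7) is at most $\min\{L,l_e\}$. The expected increase is therefore at most

$$4\kappa\sum_L\min\Big\{1,\frac{dl_e}L\Big\}\Big(\frac L\mu+\eta\min\{L,l_e\}\Big)\leqslant4\kappa\eta(3d+2)\,l_e.$$

For the whole tour this is at most $(24d+16)\kappa\eta V^*$.

Let $N_Q$ be the number of tour arcs with exactly one end in $Q$. Let $b^*_Q$ be the sum of $\partial A_R$ over the non-unit cells $R\subseteq Q$. The arcs counted here form the rerouted pieces of the tour inside $Q$. Hence $b_Q^*$ is supported on $P(Q)$, and its absolute values sum to at most $N_Q$. It vanishes for the root and for unit cells. For the other cells choose $b_Q$ by Lemma 3.

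Let $S_Q$ be a spanning forest of $A_Q$. These forests together connect all towns, and

$$\partial(A_Q\setminus S_Q)=b_Q^*-\sum_{Q'}b^*_{Q'}-\partial S_Q.$$

Each difference $b_Q-b_Q^*$ occurs in two terms of (9). By subadditivity, the price exceeds the length of the rerouted tour by at most $8\kappa\sum_QN_QL_Q/\mu$. The expectation of this quantity is at most

$$8\kappa\cdot\frac{2dh}\mu\sum_el_e\leqslant32d\kappa\eta V^*.$$

Adding the two estimates proves the lemma. ∎

To handle connectivity we use the following theorem of Bodlaender, Cygan, Kratsch and Nederlof [4]. Say that two partitions of a set $U$ *fit* if their join is $\{U\}$. From a list of $s$ weighted partitions of $U$ one can select at most $2^{|U|}$, in time $s\,2^{O(|U|)}$, so that for every partition the least weight of a listed partition fitting it is unchanged. We call this *reducing* the list.

LEMMA 5. *For a given shift, a plan of least price can be found in time $n^{O(1)}2^{O(m)}$.*

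Proof. We first restrict the candidates for $S_Q$. A multiset of arcs on $U(Q)$ determines a partition into components, which we weight by its length. For $t<|U(Q)|$ and each vector $\beta$, we form a list of multisets $S$ with $t$ arcs and $\partial S=\beta$. Begin with the empty multiset. To pass from $t$ to $t+1$, add one arc in all possible ways and reduce each list. Since $\sum|\beta_i|\leqslant2|U(Q)|$, there are $2^{O(m)}$ lists.

Every multiset fitting a given partition can be replaced by a listed one that fits it, has the same $t$ and $\beta$, and is no longer. This follows by induction on $t$, if the last arc is joined to the given partition. Applying it to the partition of $U(Q)$ induced by the rest of a plan, we see that the listed candidates suffice.

A *partial plan* for $Q$ makes the choices for all cells $R\subseteq Q$ and connects every town of $Q$ to $P(Q)$. It has a price, a vector $b_Q$, and an induced partition of $P(Q)$.

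By (8), the sets $S_R$ of all other cells meet $Q$ only in $P(Q)$. Their terms in (9) depend on the partial plan only through $b_Q$. Consequently, within a plan, a partial plan may be exchanged for any other that has the same $b_Q$ and fits the partition of $P(Q)$ induced by the remaining arcs.

Process the cells from small to large. For $Q$, combine the stored partial plans of its children, the listed $S_Q$, and the vectors $b_Q\in\mathcal M(Q)$ in all ways. Discard the combinations that are not partial plans, and reduce separately for each $b_Q$. By the exchange argument, an optimal plan survives to the root. There are $O(nh)$ cells with at most $2^d$ children each, which gives the time bound. ∎

Algorithm

S1: Scale the data and keep one town per occupied unit cube.

S2: For each of the $M=O(n)$ shifts, find a plan of least price.

S3: Turn the cheapest plan into a tour and reinsert the omitted towns.

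Proof of Theorem 2. By Lemma 4, the algorithm returns a tour of length at most

$$\big(1+(56d+18)\kappa\eta\big)V^*\leqslant(1+\varepsilon)V^*.$$

The running time follows from Lemma 5 and $m=O((\log n)^{d-1})$. ∎

COROLLARY. *Fix $\varepsilon>0$ and a norm on $\mathbb R^d$, $d\geqslant2$. If $C+C^T$ is the distance matrix of given points in this norm, then a $(1+\varepsilon)$-approximate tour for $C$ can be found in time $\exp O((\log n)^{d-1})$. In every normed plane this is a polynomial-time approximation scheme.*

Proof. Let $\varrho$ be the bound of Theorem 1. As in (2), compute an equivalent matrix with $f_{ij}/(1+\varrho)\leqslant c'_{ij}\leqslant f_{ij}$. All norms on $\mathbb R^d$ are equivalent, so after scaling the points $C'$ satisfies (5) with a fixed $\kappa$. ∎

**4. Difficulties in the nearly Euclidean case.** Theorem 1 needs the exact values of the round trip distances. To show this we use a flat Koch curve. The following property is of a well-known kind (cf. [2]).

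LEMMA 6. *For every $\zeta>0$ there are a rational $\theta\in(0,1)$ and points $z_0,z_1,\ldots\in\mathbb C$ with*

$$(1-\zeta)|k-l|^\theta\leqslant|z_k-z_l|\leqslant(1+\zeta)|k-l|^\theta.$$

Proof. Let $s(j)$ be the number of digits $1$ minus the number of digits $2$ of $j$ in base $4$. Then $|s(j+1)-s(j)|\leqslant2$. For small $\alpha>0$ put

$$z_k:=\sum_{0\leqslant j<k}e^{\mathrm i\alpha s(j)},\qquad\lambda:=2+2\cos\alpha=4^\theta.$$

A block of indices $[j4^r,(j+1)4^r)$ contributes $\lambda^re^{\mathrm i\alpha s(j)}$. An initial or final part of it contributes at most $3(1+\lambda+\ldots+\lambda^{r-1})\leqslant2\lambda^r$ in modulus.

Fix a large $K$. For $k\neq l$, take the least $r\geqslant0$ with $x:=|k-l|/4^r\leqslant4K$. If $r=0$, the interval between $k$ and $l$ consists of $x$ whole blocks. Otherwise $x>K$, and it consists of between $x-2$ and $x$ whole blocks and at most two parts. The directions of the whole blocks differ by at most $8K\alpha$. Hence

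$$|z_k-z_l|=\lambda^rx\,\big(1+O(1/K+K\alpha)\big).$$

On the other hand, $|k-l|^\theta=\lambda^rx^\theta$ and $1\leqslant x^{1-\theta}\leqslant(4K)^{1-\theta}$. Choose first $K$ large and then $\alpha$ small, with $\theta$ rational. ∎

THEOREM 3. *There is an absolute constant $\varepsilon_1>0$ such that, for every fixed $\delta>0$, it is NP-hard to find a $(1+\varepsilon_1)$-approximate tour for matrices $C$ given together with points of the Euclidean plane satisfying*

$$|p_i-p_j|\leqslant c_{ij}+c_{ji}\leqslant(1+\delta)|p_i-p_j|. \tag{10}$$

Proof. Consider formulas with three literals per clause and five occurrences per variable. For some $\varepsilon_0>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses [8].

Give each occurrence its own variable, and let $m$ now be the number of these variables. Call the resulting $m/3$ clauses *first clauses*. Link the five copies of each old variable by a cycle of implications, giving $m$ *second clauses*. Every literal occurs in at most one clause of each kind.

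Let $s$ be the largest number of simultaneously satisfiable clauses. In the satisfiable case $s=4m/3$. In the other case $s\leqslant4m/3-\varepsilon_0m/15$. Indeed, an old variable with inconsistent copies violates an implication, and making its copies equal affects at most five first clauses.

*The matrix.* Arrange the towns in layers $1,\ldots,N$, grouped into $N/3$ consecutive triples. In each triple:

- the first layer has $m$ towns, of which $m/3$ represent the first clauses;
- the second layer consists of the $2m$ literals;
- the third layer consists of the $m$ second clauses.

Within a triple, a literal $y$ has at most two *preferred arcs*. One leads from the first clause containing $y$ to $y$. The other leads from $\neg y$ to the second clause containing $y$.

Give the towns of each layer integer coordinates $x_i\in[0,4m]$, so that complementary literals differ by $1$ and all other pairs by at least $3$. Take $\theta$ from Lemma 6 for a small $\zeta<1$. Choose $N$, polynomial in $m$, so that

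$$H:=\frac{N+2}{(N-1)^\theta}\geqslant\frac{8m}\zeta.$$

Within a layer put $c_{ij}:=|x_i-x_j|$. Preferred arcs have length $1$, and all other arcs to later layers have length $2$. An arc going back $t$ layers has length $\lceil Ht^\theta\rceil$.

The triangle inequality holds. For an arc within a layer, a detour through another layer costs at least $H\geqslant4m$. For a forward arc, every detour costs at least $2$. For a backward arc it follows because $\lceil Ht^\theta\rceil$ is non-decreasing and subadditive.

Place town $i$ of layer $k$ at $Hz_k+2x_i$, with $Hz_k$ rounded to integer coordinates. Within a layer, $f_{ij}$ equals the Euclidean distance. Between layers $t$ apart, both are $(1+O(\zeta))Ht^\theta$. For small $\zeta$, scaling the points gives (10).

*The tours.* Apply (1) with $u_i$ equal to the layer of $i$. Arcs between complementary literals of one layer now have length $1$, and preferred arcs have length $2$. All other arcs have length at least $3$. For backward arcs this holds because $Ht^\theta-t$ is concave and is at least $3$ at $t=1$ and $t=N-1$. Non-preferred arcs to the next layer, and arcs from layer $N$ to layer $1$, have length exactly $3$.

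Suppose that, in one triple, a tour uses $I$ arcs of length $1$ and $J$ preferred arcs. Make $y$ true if the tour uses $(y,\neg y)$, and set the other $m-I$ variables arbitrarily.

The used preferred arcs of true literals belong to distinct satisfied clauses. A preferred arc of a false literal $y$ cannot be used together with $(\neg y,y)$. Thus $J\leqslant s+2(m-I)$, that is, $2I+J\leqslant2m+s$. Since there are $4mN/3$ towns, every tour has length at least

$$\tfrac N3\,(12m-2m-s)=\tfrac N3\,(10m-s).$$

In the satisfiable case this value is attained. Use $(y,\neg y)$ for every true literal, and one preferred arc of a true literal for every clause. Complete the preferred arcs to perfect matchings between the $m$ exits of each layer and the $m$ entries of the next. This gives $m$ disjoint paths covering all towns. Arcs from layer $N$ to layer $1$ join them into one tour.

The optima in the two cases therefore differ by a factor greater than $1+\varepsilon_0/150$. ∎

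**5. Concluding remarks.** In both the Corollary and Theorem 3, the matrix $F$ has bounded doubling dimension, so the symmetric problem has a polynomial-time approximation scheme [3]. The asymmetric problem in the plane has such a scheme when $F$ is exactly Euclidean. By Theorem 2 it also has one when $F$ is Euclidean up to a fixed factor and $\varrho(C)$ is bounded. Without the bound on $\varrho(C)$ it has none, however close that factor is to $1$, unless P = NP.

I have not obtained polynomial time for $d\geqslant3$. The number of flow patterns in Lemma 3 is then superpolynomial. It also remains open whether the doubly exponential bound of Theorem 1(b) can be lowered to $2^{O(d)}$.
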